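# How Many Control Hamiltonians Are Needed for Quantum Lyapunov Control of Every Target State?

Claude

*Autonomous unpublished manuscript*

*Abstract*—The number of control Hamiltonians that a closed $N$-level system needs in order to stabilize every state of a given spectrum is studied. Let $D$ be the dimension of this set of states. If the controls are generic and can cancel the internal Hamiltonian, then $D$ of them suffice for local exponential stabilization by Lyapunov control with constant disturbances. No continuous state feedback succeeds with fewer. If the controls must work for every internal Hamiltonian, their average values must determine the state. For a spectrum of $s$ values, each of multiplicity $m$, the least number is then proved to be exactly $N^2-1-\lfloor\log_{s-1}((s-2)m)\rfloor$ for $s\ge4$, and $N^2-m$ for $s=2$. For $s=3$ the logarithmic term is determined within a factor of two. Every spectrum whose multiplicities are at most $N/3$ requires $N^2-O(\log N)$ such controls. The same numbers hold for the observables needed in tomography with a known spectrum.

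## I. INTRODUCTION

Lyapunov control drives a closed quantum system toward a stationary state by decreasing the average value of a designed Hermitian operator, the imaginary mechanical quantity. Its convergence has been analyzed under rank conditions and under strong regularity of the internal Hamiltonian [1]-[3], and implicit perturbations extend it to degenerate cases [4]. For a target that is not stationary, Cong, Meng and Kuang [5] add constant disturbances to the controls so that it becomes stationary. They expect this to be possible in most cases when there are enough control Hamiltonians, but do not say how many are enough. This number does not appear to have been studied.

The closest quantitative results concern tomography. Heinosaari, Mazzarella and Wolf showed that the least number of observables determining every pure state is $4N-O(\log N)$ [6]. For states of fixed spectrum, Kech, Vrana and Wolf derived lower bounds for stable measurements from non-embedding theorems for flag manifolds [7]. Those bounds are close to the truth for low rank. However, they never exceed $N^2-N+O(1)$, so they leave a gap of order at least $N$ below the trivial upper bound $N^2-1$.

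This paper asks how many controls make every state of a given spectrum a possible target. The contributions are the following.

i) For any system with $r$ controls, the targets stabilizable by continuous state feedback lie in a set of dimension at most $r$. Conversely, $D$ generic controls stabilize every target locally when they span the internal Hamiltonian.

ii) A set of controls works for every internal Hamiltonian exactly when its average values distinguish the states of the given spectrum.

iii) The least size of such a set is found exactly for $s\ne3$ eigenvalues of equal multiplicity. It is found within $O(\log N)$ whenever no multiplicity exceeds $N/3$. This is the main result, and for these spectra it closes or nearly closes the gap left in [7].

## II. CANCELLABLE INTERNAL HAMILTONIAN CASE

The system is

$$i\dot\rho=[H(u),\rho],\qquad H(u)=H_0+\sum_{k=1}^r u_kH_k. \tag{1}$$

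All Hamiltonians may be taken in the real space $\mathfrak h$ of traceless Hermitian matrices. It has dimension $n=N^2-1$ and inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. Put $L=\operatorname{span}\{H_1,\dots,H_r\}$, and let $L^\perp$ be its orthogonal complement in $\mathfrak h$.

The state remains in the manifold $\mathcal O$ of density matrices with a given spectrum. If the multiplicities are $\mathbf m=(m_1,m_2,\dots)$, then $\mathcal O$ has dimension $D=N^2-\sum m_a^2$. We assume $D>0$. Pure states have $D=2N-2$.

The tangent space $T_\rho$ consists of the Hermitian matrices whose diagonal blocks, taken with respect to the eigenspaces of $\rho$, vanish. Its orthogonal complement in $\mathfrak h$ is $Z_\rho=\{X:[X,\rho]=0\}$. The skew-adjoint map $\Omega=i[\rho,\cdot\,]$ has kernel $Z_\rho$ and is invertible on $T_\rho$.

A target $\rho_f$ can be *held* if $[H(\eta),\rho_f]=0$ for some constant $\eta\in\mathbb R^r$. It is *stabilizable* if a continuous feedback $u(\rho)$ makes it a locally asymptotically stable equilibrium in $\mathcal O$. A stabilizable target can be held.

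For a held target, choose the imaginary mechanical quantity $P=2I-\rho_f$ and the control law

$$u_k=\eta_k+v_k,\qquad v_k=i\operatorname{tr}([P,H_k]\rho). \tag{2}$$

This is the law of [5] without its implicit perturbation. The function $V=\operatorname{tr}(P\rho)$ satisfies $\dot V=-\sum v_k^2$. The next lemma is a form of the rank condition in [1], [2].

**Lemma 1:** Suppose that $[H(\eta),\rho_f]=0$, and let $A=-i[H(\eta),\cdot\,]$. If $L^\perp\cap T_{\rho_f}$ contains no nonzero $A$-invariant subspace, then (2) makes $\rho_f$ locally exponentially stable.

**Proof:**

Take $\Omega$ at $\rho_f$ and put $b_k=\Omega H_k$. Then $v_k=-\langle b_k,\rho-\rho_f\rangle$, and the linearized closed loop on $T_{\rho_f}$ is

$$\dot\xi=A\xi-\sum_k\langle b_k,\xi\rangle b_k.$$

The operator $A$ is skew-adjoint and commutes with $\Omega$. Thus $\frac{d}{dt}\|\xi\|^2=-2\sum\langle b_k,\xi\rangle^2$. Along a solution of constant norm, the vectors $\Omega\xi(t)=e^{tA}\Omega\xi(0)$ span an invariant subspace of $L^\perp\cap T_{\rho_f}$, so $\xi=0$. By LaSalle's principle the linearization is asymptotically stable. □

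**Theorem 1:** i) For every system (1), the stabilizable targets in $\mathcal O$ lie in a semialgebraic set of dimension at most $r$. In particular, they have measure zero if $r<D$.

ii) Let $r\ge D$. For almost every $(H_1,\dots,H_r)$ and every $H_0\in L$, each target in $\mathcal O$ is locally exponentially stabilized by (2) with a suitable $\eta$.

**Proof:**

i) For $G\in\mathfrak h$, consider

$$\Sigma=\{(\rho,u,\varepsilon)\in\mathcal O\times\mathbb R^r\times(0,\infty):[H(u)+\varepsilon G,\rho]=0\}.$$

The derivative of $-i[H(u)+\varepsilon G,\rho]$ with respect to $G$ maps onto $T_\rho$. By parametric transversality, $G$ can be fixed so that $\Sigma$ is empty or a manifold of dimension $r+1$. Since $\Sigma$ is semialgebraic, its frontier $\overline\Sigma\setminus\Sigma$ has dimension at most $r$ [8, Sec. 2.8].

Let $u(\cdot)$ stabilize $\rho_f$. An asymptotically stable equilibrium of a continuous vector field is an isolated zero of index $\pm1$ [9], [10]. Hence any neighborhood of $\rho_f$ contains a zero of $-i[H(u(\rho))+\varepsilon G,\rho]$ for all small $\varepsilon>0$. It follows that $(\rho_f,u(\rho_f),0)\in\overline\Sigma\setminus\Sigma$. Projection to $\mathcal O$ proves i).

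ii) Since $H_0\in L$, the Hamiltonian $H(\eta)$ can be any element of $L$. For $c$ in the unit sphere $S^{r-1}$, write $H_c=\sum c_kH_k$ and $A=-i[H_c,\cdot\,]$. We claim that, for almost every tuple of controls, the hypothesis of Lemma 1 holds at all $(c,\rho)$ with $H_c\in Z_\rho$.

A nonzero invariant subspace contains either a nonzero vector in $\ker A$ or an invariant plane on which $A\ne0$. We exclude these in turn.

For almost every tuple, the section $(c,\rho)\mapsto-i[H_c,\rho]\in T_\rho$ is transverse to zero, again by parametric transversality. At each of its zeros, therefore,

$$T_\rho=\Omega L+AT_\rho.$$

If $X\in L^\perp\cap T_\rho$ and $AX=0$, then $\Omega^{-1}X$ is orthogonal to both summands. Thus $X=0$.

Next, count the data for which an invariant plane $\Pi\subset L^\perp\cap T_\rho$ has $A|_\Pi\ne0$.

- The vector $c$ contributes $r-1$ dimensions.
- The pair $(\rho,H_c)$ with $H_c\in Z_\rho$ contributes $n$.
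- The plane $\Pi$ comes from a complex line in a nonreal eigenspace of $A$ on the complexification of $T_\rho$. Such an eigenspace has complex dimension at most $D/2$, so $\Pi$ contributes at most $D-2$.
- The matrices $H_k\perp\Pi$ with prescribed $H_c$ contribute $(r-1)(n-2)$.

This semialgebraic set has dimension at most $rn+D-1-r<rn$. Its projection to $\mathfrak h^r$ has measure zero, which proves the claim.

Almost every tuple also has $\dim L\ge D$. Now fix a target. If $L\cap Z_{\rho_f}\ne0$, take $H(\eta)=H_c$ in this intersection and use the claim. Otherwise $L+Z_{\rho_f}=\mathfrak h$ by dimension, so $L^\perp\cap T_{\rho_f}=0$, and $H(\eta)=0$ works. □

**Remark 1:** There are finitely many multiplicity patterns, so $N^2-N$ generic controls spanning $H_0$ serve all density matrices at once.

This count is unattainable if $H(\eta)$ is required to have simple spectrum, and in particular if it must be strongly regular. Indeed, suppose that every target of simple spectrum commutes with such an $H(\eta)$, and let $0\ne X\in L^\perp$. By the Schur–Horn theorem, $X$ has zero diagonal in one orthonormal basis and diagonal $(\varepsilon,-\varepsilon,0,\dots,0)$, $\varepsilon>0$, in another. A target diagonal in the first basis forces $\langle X,H_0\rangle=0$. A target diagonal in the second then forces a repeated eigenvalue of $H(\eta)$. Hence that requirement costs all $N^2-1$ controls.

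## III. ARBITRARY INTERNAL HAMILTONIAN CASE

Let $\mathcal T=\bigcup_{\rho\in\mathcal O}T_\rho$. Its elements will be called $\mathbf m$-*hollow*: in some orthonormal basis they have zero diagonal blocks of sizes $m_1,m_2,\dots$. Write $\lambda(X)$ for the eigenvalues of $X$ in decreasing order.

**Lemma 2:** $\mathcal T=\{c(\rho'-\rho):c\ge0,\ \rho,\rho'\in\mathcal O\}$, and $\lambda(\mathcal T)$ is a closed convex cone.

**Proof:**

The ordered spectra of sums of two Hermitian matrices with prescribed spectra form a convex polytope [11]. Thus $\Delta=\{\lambda(\rho'-\rho)\}$ is a polytope containing $0$, and $\mathbb R_+\Delta$ is a closed convex cone. Tangent vectors are limits of difference quotients, so $\lambda(\mathcal T)\subset\mathbb R_+\Delta$.

Conversely, fix $\rho$ and $\nu\in\Delta$. For $0<\varepsilon\le1$, convexity and unitary invariance give $\rho_\varepsilon\in\mathcal O$ with $\lambda(\rho_\varepsilon-\rho)=\varepsilon\nu$. A limit point of $(\rho_\varepsilon-\rho)/\varepsilon$ as $\varepsilon\to0$ lies in $T_\rho$ and has spectrum $\nu$. So $\lambda(\mathcal T)=\mathbb R_+\Delta$. The two sets of matrices in the statement are unitarily invariant and have the same spectra, hence they coincide. □

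**Theorem 2:** Every target in $\mathcal O$ can be held if and only if $\operatorname{tr}(H_0\rho)$ is a function of $\operatorname{tr}(H_1\rho),\dots,\operatorname{tr}(H_r\rho)$ on $\mathcal O$. Moreover:

i) If these $r$ average values determine $\rho\in\mathcal O$, then for every $H_0$ each target is locally exponentially stabilized by (2) with a suitable $\eta$.

ii) Otherwise, for every $H_0$ outside a proper subspace of $\mathfrak h$, some target cannot be held. For such an $H_0$ and any bound $M$, a nonempty open set of targets cannot be held with $\|\eta\|\le M$.

**Proof:**

A target $\rho$ can be held exactly when $H_0\in L+Z_\rho=(L^\perp\cap T_\rho)^\perp$. Hence all targets can be held exactly when $H_0\perp L^\perp\cap\mathcal T$. Lemma 2 turns this into the first assertion. It also shows that the average values determine the state exactly when

$$L^\perp\cap\mathcal T=\{0\}. \tag{3}$$

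If (3) holds, Lemma 1 applies to every target. If it fails, orthogonality to $L^\perp\cap\mathcal T$ confines $H_0$ to a proper subspace. Finally, the targets held with $\|\eta\|\le M$ form a closed set. □

Let $r^*$ be the least number of controls that work for every $H_0$. By Theorem 2, almost every system with fewer controls has a target that cannot be held. Also, $r^*$ is the least number of observables determining the states in $\mathcal O$. For pure states [6] therefore gives $r^*=4N-O(\log N)$, about twice the count in Theorem 1.

To compute $r^*$ for mixed states, let $m$ be the largest multiplicity and suppose that $s=\lfloor N/m\rfloor\ge2$. Define $h$, $p_l$ and $\ell$ by

$$h=s-1,\qquad p_0=0,\quad p_{l+1}=hp_l+1,\qquad p_\ell<m\le p_{\ell+1}. \tag{4}$$

Explicitly, $\ell=m-1$ for $s=2$, and $\ell=\lfloor\log_{s-1}((s-2)m)\rfloor$ for $s\ge3$. Put $\ell^*=\ell$ if $s\ne3$, and $\ell^*=2\ell$ if $s=3$.

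**Theorem 3:** i) If the spectrum has $s\ge2$ values, each of multiplicity $m$, then

$$N^2-1-\ell^*\le r^*\le N^2-1-\ell.$$

In particular, $r^*=N^2-1-\ell$ whenever $s\ne3$.

ii) For any spectrum with largest multiplicity $m\le N/2$, one has $r^*\ge N^2-2-\ell^*$. In particular, $r^*\ge N^2-2-2\log_2m$ if $m\le N/3$.

**Proof:**

By (3), $r^*=N^2-1-\kappa$, where $\kappa$ is the largest dimension of a subspace $W\subset\mathfrak h$ with no nonzero hollow element. Five propositions are proved first. Proposition 1 constructs such a subspace. Proposition 2 extracts a chain of integers from any such subspace, and Propositions 3–5 bound the length of the chain.

In all five, $N=sm$ and all multiplicities equal $m$. Fix coordinate blocks $\mathbb C^N=E_1\oplus\dots\oplus E_s$ of dimension $m$.

**Proposition 1:** $\kappa\ge\ell$.

**Proof:**

A hollow matrix with $n_+$ positive and $n_-$ negative eigenvalues satisfies

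$$\operatorname{rank}X\le s\min(n_+,n_-). \tag{5}$$

This is the inertial bound of Elphick and Wocjan [12]. It holds because the $s$ zero blocks give totally isotropic subspaces that span $\mathbb C^N/\ker X$, each of dimension at most $\min(n_+,n_-)$.

For $1\le l\le\ell+1$, put $N_l=p_l+p_{l-1}=sp_{l-1}+1\le N$ and

$$Q_l=\sum_{\alpha=1}^{p_{l-1}}\big(|\alpha\rangle\langle N_l+1-\alpha|+|N_l+1-\alpha\rangle\langle\alpha|\big)+\sum_{\alpha=p_{l-1}+1}^{p_l}|\alpha\rangle\langle\alpha|. \tag{6}$$

For $k<l$, a nonzero entry $(\alpha,\beta)$ of $Q_k$ has $\min(\alpha,\beta)\le p_{l-1}$ and $\alpha+\beta\le2p_{l-1}<N_l$. Thus $Q_l+\sum_{k<l}t_kQ_k$ is supported on the first $N_l$ coordinates, where it has the form

$$\begin{pmatrix}*&*&B\\ *&I&0\\ B^\dagger&0&0\end{pmatrix}.$$

The block sizes are $p_{l-1}$, $p_l-p_{l-1}$ and $p_{l-1}$. The block $B$ has ones on its antidiagonal and zeros below it. So the displayed matrix is invertible for all real $t_k$, and its inertia is always that of $Q_l$, namely $(p_l,p_{l-1})$.

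Consequently every nonzero real combination of $Q_1,\dots,Q_{\ell+1}$ violates (5). Since $\operatorname{tr}Q_1=1$, the traceless combinations form the required subspace of dimension $\ell$. □

For the converse, describe $X\in\mathfrak h$ by its gaps $g_j(X)=\lambda_j(X)-\lambda_{j+1}(X)$. By Lemma 2, $C=g(\mathcal T)$ is a closed convex cone in $\mathbb R_+^{N-1}$, and $X$ is hollow exactly when $g(X)\in C$. Since $g_j(-X)=g_{N-j}(X)$, the cone is invariant under reversal of the coordinates.

Call $J\subset\{1,\dots,N-1\}$ *free* if no nonzero vector of $C$ is supported in $J$. Subsets and mirror images $N-J$ of free sets are free. The following sets are not free:

$$\{j,N-j\}\quad(1\le j\le N/2),\qquad\qquad\{j,N-hj\}\quad(1\le j\le m). \tag{7}$$

For the first, take $j$ disjoint copies of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, each joining two different blocks. For the second, take $j$ disjoint copies of the $s\times s$ matrix with zero diagonal and all other entries one, each using one coordinate from every block. In particular, $\{m\}$ is not free.

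A *chain of length* $q$ is a sequence of integers $0<j_1<\dots<j_q<N/2$ for which

$$J=\{j_q,\ N-j_{q-1},\ j_{q-2},\ N-j_{q-3},\dots\} \tag{8}$$

is free. Any consecutive terms of a chain form a chain, and no term equals $m$.

The next argument follows the alternation principle of Ky Fan [13]. The extra map $\mu$ is needed only for part ii).

**Proposition 2:** Let $0\le e\le d$. Let $a:S^d\to\mathbb R_+^{N-1}$ and $\mu:S^d\to\mathbb R^e$ be continuous, with $a_j(-X)=a_{N-j}(X)$ and $\mu(-X)=-\mu(X)$. If $a(X)\notin C$ whenever $\mu(X)=0$, then there is a chain of length $d+1-e$.

**Proof:**

Let $y=a-\pi(a)$, where $\pi$ is the nearest-point projection onto $C$. Then $\langle y,c\rangle\le0$ for all $c\in C$, and $\langle y,a\rangle=\|y\|^2$. Hence $J=\{j:y_j>0\}$ is free, and it is nonempty when $a\notin C$.

For $j<N/2$, define the continuous odd functions

$$\delta_j=\max(y_j,0)-\max(y_{N-j},0).$$

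By (7), $J$ cannot contain both $j$ and $N-j$, nor $N/2$. Thus $\delta\ne0$ when $a\notin C$. The Borsuk–Ulam theorem gives a point at which

$$\mu=0,\qquad \sum_j\delta_j\,j^k=0\quad(0\le k<d-e).$$

At this point $\delta$ has at least $d-e$ sign changes. Otherwise a polynomial of degree less than $d-e$ would match the signs of its nonzero entries and could not be orthogonal to it. Since $\delta_j>0$ implies $j\in J$, and $\delta_j<0$ implies $N-j\in J$, these sign changes give the chain. □

Let $K=GL(E_1)\times\dots\times GL(E_s)$. Let $\mathcal F_J$ be the variety of flags in $\mathbb C^N$ whose members have the dimensions in $J$. Dimensions in Propositions 3–5 are complex. The following proof uses the maximization idea of Kempf and Ness [14].

**Proposition 3:** If $J$ is free, then $K$ has a dense orbit in $\mathcal F_J$. Hence the stabilizer of a generic flag has dimension $sm^2-\dim\mathcal F_J$.

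**Proof:**

Write $\mathcal F_J=GL_N/B_J$, with $B_J$ block upper triangular, and suppose there is no dense orbit. Rosenlicht's theorem [15] then gives a nonconstant rational function of an $N\times N$ matrix $Y$ that is invariant under $K$ on the left and $B_J$ on the right. Its coprime numerator and denominator transform by characters.

One of them, say $f_0$, is not a constant times a power of $\det Y$, because their quotient is nonconstant and invariant under scaling. Put $f(Y)=\prod_\sigma f_0(\sigma Y)$, where $\sigma$ runs through the permutations of the $s$ blocks. For $k\in K$ and invertible upper triangular $b$,

$$f(kYb)=(\det k)^c\,f(Y)\prod_jb_{jj}^{\nu_j}, \tag{9}$$

with integers $c,\nu_j$ such that $\nu_j=\nu_{j+1}$ for $j\notin J$.

Thus $f$ is a highest weight vector for right translation, and $\nu_1\ge\dots\ge\nu_N$. If all $\nu_j$ were equal, $f$ would be a constant times a power of the determinant. So would its factor $f_0$, since the determinant is irreducible. Hence $\nu$ is not constant.

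Let $U$ maximize $|f|$ on the unitary group. This group is Zariski dense, so $f(U)\ne0$. Define $M$ by

$$\frac{d}{dt}\Big|_{t=0}f(e^{tZ}U)=f(U)\operatorname{tr}(MZ)\quad\text{for all complex matrices }Z.$$

Maximality gives $\operatorname{Re}\operatorname{tr}(MZ)=0$ for skew-Hermitian $Z$, so $M$ is Hermitian. The left action in (9) shows that every diagonal block of $M$ is $cI$. The right action shows that $U^\dagger MU$ is triangular with diagonal $\nu$. Therefore $M-cI$ is a nonzero hollow matrix whose gaps are supported in $J$, a contradiction. □

For a chain, put $j_0=0$ and write $j=j_q$, $j'=j_{q-1}$, $j''=j_{q-2}$. A flag of type (8) contains subspaces $F\subset F'$ with $\dim F=j$ and $\operatorname{codim}F'=j'$. Every other member lies in $F$ or contains $F'$. Choosing the members successively gives

$$\dim\mathcal F_J=\Phi(j',j)+S_q, \tag{10}$$

where

$$\Phi(x,y)=y(N-y)+x(N-y-x),\qquad S_q=\sum_{l=1}^{q-2}j_l(j_{l+2}-j_l).$$

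**Proposition 4:** If $s\ge3$ and a chain has $j_q<m$, then $j_q\ge p_q$ and $S_q\ge p_{q-1}(p_{q-1}-1)$.

**Proof:**

Use induction on $q$; the case $q=1$ is clear. Let $q\ge2$, and put $p=p_{q-1}$ and $p'=p_{q-2}$, so that $p=hp'+1$.

A block diagonal matrix preserves the flag if it vanishes on $F$ and has range in $F'$. In each $E_a$, the projection of $F$ has dimension at most $j$, and $E_a\cap F'$ has dimension at least $m-j'$. These matrices therefore supply at least $s(m-j)(m-j')$ dimensions of the Lie algebra of the stabilizer. The identity supplies one more. Proposition 3 and (10) give

$$j^2+j'^2-hjj'>S_q. \tag{11}$$

Since $h\ge2$, it follows that

$$(j-j'')^2>(j-j')^2>S_q\ge j''(j-j''),$$

so $j>2j''$. By induction $j''\ge p'$, and therefore

$$S_q=S_{q-1}+j''(j-j'')\ge p'(p'-1)+p'(j-p')=p'(j-1). \tag{12}$$

Thus $\varphi(j',j)>0$, where $\varphi(x,y)=x^2+y^2-hxy-p'(y-1)$. This function is nonincreasing in $x$ for $x\le y$, and convex in $y$. Direct calculation gives

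$$\begin{aligned}
\varphi(p,p)&=(2-h)p^2-p'(p-1)\le0,\\
\varphi(p,hp-1)&=1+2p'-(h-1)p\le0,\\
\varphi(p+1,hp)&=1+p'-(h^2-3)p\le0.
\end{aligned}$$

Since $p\le j'<j$, the first two lines exclude $j\le hp-1$. If $j=hp$, then $j'\ne p$ by (7), and the third line gives a contradiction. Hence $j\ge hp+1=p_q$. Now (12) gives $S_q\ge p'hp=p(p-1)$. □

**Proposition 5:** Every chain has length at most $\ell^*$.

**Proof:**

If $m=1$, every traceless Hermitian matrix is hollow by the Schur–Horn theorem, so there are no chains. If $s=2$, all terms lie in $\{1,\dots,m-1\}$. Assume from now on that $m\ge2$ and $s\ge3$.

*Case $s\ge4$.* Suppose a chain has length $q=\ell+1$, and put $p=p_\ell$, $p'=p_{\ell-1}$. Proposition 4 and (4) exclude $j<m$, so $j\ge m+1$. Scalars fix every flag, so Proposition 3 gives

$$\Phi(j',j)+S_q<sm^2. \tag{13}$$

The function $\Phi$ is concave. It satisfies $\Phi(m,m)=(2s-3)m^2\ge sm^2$, and $\Phi(x,N/2)\ge N^2/4\ge sm^2$ for $0\le x\le N/2$. Thus $\Phi\ge sm^2$ on the triangle $m\le x\le y\le N/2$, and (13) forces $j'<m$.

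Proposition 4 now applies to $j_1,\dots,j_{q-1}$ and gives $j'\ge p$. Also $j'>2j''$: this is trivial if $j''=0$, and otherwise follows from (11) for that shorter chain, because $h\ge3$. The calculation (12) is therefore valid, and $S_q\ge p'm$.

Since $\Phi(x,j)$ increases for $x\le m$, we obtain

$$\Phi(p,j)+p'm<sm^2.$$

This inequality fails with $N/2$ in place of $j$, so by concavity it holds with $m+1$ in place of $j$. Expanding gives

$$m(hp+h-1+p'-m)<p^2+p+1. \tag{14}$$

The left side is concave in $m$, and $p+1\le m\le hp+1$. At the left endpoint it is at least $(p+1)(2p+1)$. At the right endpoint it is at least

$$(hp+1)(1+p')\ge hp+1+p(p-1)\ge(p+1)^2.$$

Both values exceed the right side of (14), a contradiction.

*Case $s=3$.* By Proposition 4, at most $\ell$ terms are less than $m$. It remains to show that at most $\ell$ terms exceed $m$.

Take three consecutive terms $m<j''<j'<j$. Put $x=j''-m$ and $y=j'-m$, so that $x,y<m/2$. The corresponding flag has dimensions $j''<j<N-j'$. Let $F$ and $F'$ now denote its smallest and largest members. By Proposition 3, its generic stabilizer has dimension

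$$x^2+xy+y^2-(j-j'')(N-j'-j). \tag{15}$$

For generic $F$, the three spaces $F\cap(E_a\oplus E_b)$ have dimension $x$, and the two projections into each $E_a$ together span $2x$ dimensions. Indeed, this condition is Zariski open. It holds when $F$ is spanned by sums of basis vectors with disjoint supports, $x$ of them for each pair of blocks and $m-2x$ meeting all three blocks. The same statement holds for the annihilator of $F'$, with $y$ in place of $x$.

Take $f_a+f_b\in F\cap(E_a\oplus E_b)$, and a functional $\omega_a+\omega_b\in E_a^*\oplus E_b^*$ vanishing on $F'$. The block diagonal map $f_a\otimes\omega_a-f_b\otimes\omega_b$ sends $v\in F'$ to $\omega_a(v)(f_a+f_b)\in F$. It therefore preserves the flag. By the preceding paragraph these maps span $3xy$ dimensions. The identity is not in their span, since $F\ne F'$.

Comparison with (15) gives

$$(j'-j'')^2>(j-j'')(N-j'-j).$$

Hence $j'-j''>N-j'-j>N/2-j'$, that is, $N-2j''>2(N-2j')$.

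Suppose $w$ terms exceed $m$, and list their values $N-2j_l$ in increasing order. These are positive integers of equal parity, all less than $m$. The first two are at least $1$ and $3$, and each later one exceeds twice its predecessor. Thus $m>2^w-1=p_w$, and $w\le\ell$. □

We now complete the proof of Theorem 3. Let $W$ have dimension $\kappa$ and contain no nonzero hollow matrix.

i) If $\kappa\ge1$, apply Proposition 2 to the unit sphere of $W$, with $a=g$ and $e=0$. It gives a chain of length $\kappa$. Propositions 1 and 5 yield $\ell\le\kappa\le\ell^*$.

ii) Write $N=sm+t$ with $0\le t<m$, and let $\mathbf m'=(m,\dots,m,t)$. Every $\mathbf m'$-hollow matrix $X$ is $\mathbf m$-hollow. To see this, take two zero blocks on orthogonal spaces $E,E'$ with $\dim E>\dim E'\ge0$. There is a unit vector $v\in E$ with $Xv\perp E'$, and moving $v$ from $E$ to $E'$ keeps both blocks zero. Such moves lead from $\mathbf m'$ to every partition it majorizes, and $\mathbf m$ is one of these.

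Thus $W$ contains no nonzero $\mathbf m'$-hollow matrix. If $t=0$, part i) applies. Suppose that $t>0$ and $\kappa\ge2$.

For $X$ in the unit sphere of $W$, put $\mu(X)=\lambda_t+\lambda_{N+1-t}$. Replace each pair $\lambda_k,\lambda_{N+1-k}$ with $k\le t$ by its sum. Sort the resulting $sm$ numbers, and let $a(X)$ be their gaps. The maps $a$ and $\mu$ have the continuity and symmetry required by Proposition 2, applied in dimension $sm$.

If $\mu(X)=0$, then $\lambda_k\ge0\ge\lambda_{N+1-k}$ for $k\le t$. The plane of each such pair of eigenvectors has an orthonormal basis in which the diagonal of $X$ is $(0,\lambda_k+\lambda_{N+1-k})$. The first vectors of these bases span a zero block of size $t$. The compression of $X$ to its orthogonal complement is traceless and has gaps $a(X)$. So $a(X)\in C$ would make $X$ $\mathbf m'$-hollow, which is excluded.

Propositions 2 and 5, with $e=1$, give $\kappa-1\le\ell^*$. Finally, $s\ge3$ implies $p_l\ge2^l-1$, hence $\ell\le\log_2m$. Theorem 3 follows. □

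## IV. NUMERICAL EXAMPLES

The three-level example of [5] has two controls, while its pure states have $D=4$. By Theorem 1, the pure targets that any continuous state feedback can stabilize in that system lie in a set of dimension at most two.

Next take three qubits, with a spectrum of four doubly degenerate values. Then $D=48$, $\ell=1$ and $r^*=62$. By (6), an optimal set of controls is any basis of the orthogonal complement in $\mathfrak h$ of

$$Q_2-3Q_1=|1\rangle\langle5|+|5\rangle\langle1|-3|1\rangle\langle1|+\sum_{\alpha=2}^4|\alpha\rangle\langle\alpha|.$$

The table evaluates Theorems 1 and 3 for $N=60$, where full actuation takes $3599$ controls.

| Values $s$ | Multiplicity $m$ | Cancellable $H_0$: $D$ | Arbitrary $H_0$: $r^*$ |
|---|---|---|---|
| 2 | 30 | 1800 | 3570 |
| 3 | 20 | 2400 | between 3591 and 3595 |
| 4 | 15 | 2700 | 3596 |
| 5 | 12 | 2880 | 3597 |
| 10 | 6 | 3240 | 3598 |
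| 60 | 1 | 3540 | 3599 |

## V. CONCLUSION

The number of controls needed to stabilize every target locally depends on whether the internal Hamiltonian can be cancelled. If it can, the least number is the dimension of the isospectral manifold, and Lyapunov control with constant disturbances attains it for generic controls. If the internal Hamiltonian is arbitrary, the controls must be informationally complete on that manifold. When no multiplicity exceeds $N/3$, only logarithmically many of the $N^2-1$ directions can then be omitted. Their number has been found exactly for equal multiplicities, except for three distinct eigenvalues, where a factor of two remains. That case, and the exact count for general unequal multiplicities, are not settled here.
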